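# Safety Makes Changepoints Harder: Minimax Rates and the Price of Adaptation in Piecewise i.i.d. Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed bandits with unknown safety constraints, where rewards and constraints change at $G$ unknown times and unsafe rounds cannot be offset by safe ones. Constraints alone, and changes alone, allow $\sqrt T$ rates without prior knowledge. We show that their combination does not, and we determine what is achievable. If some policy meets the constraints with margin $\rho\ge0$, the minimax sum of regret and violation is $\tilde\Theta(\min\{T,\sqrt{KGT/\rho},(KG)^{1/3}T^{2/3}\})$. A single changepoint can therefore raise the rate to $T^{2/3}$. For unknown $G$ and fixed $K$, we characterize all achievable curves of worst-case loss against $G$, up to logarithmic factors. Without a margin, not knowing $G$ costs a factor $\tilde\Theta(T^{1/12})$. In that case one algorithm can be optimal for all $G\in[T^a,T^b]$, with $a<b<1$, if and only if $a\ge1/4$ and $b\le(1+a)/2$. We make no assumption on the size or separation of the changes.

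## 1 Introduction

Consider a retailer that shows one promotion to each visitor. It wants many purchases, but it has promised to keep the rate of complaints below a fixed level. It does not know which promotions sell or which cause complaints, and both change from time to time. Suppose its best promotion was withdrawn last month for drawing slightly too many complaints. That promotion may be acceptable today. The only way to find out is to show it again many times, which breaks the promise if nothing has changed. How much must the retailer lose, in sales or in safety?

We model this as a piecewise i.i.d. bandit with $K$ arms and $m$ constraints. In round $t\le T$ the learner picks a *policy* $x_t$ from the simplex $\mathcal P$ over the arms and pulls $I_t\sim x_t$. It observes a vector $Y_t\in[0,1]\times[-1,1]^m$, drawn independently from that arm's current distribution. Coordinate $0$ is the reward. The other coordinates are *slacks*, such as the permitted complaint rate minus the observed one. All distributions are fixed before play.

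Let $\mu_t(x)$ be the mean vector of policy $x$, with reward $r_t(x)=\mu_{t,0}(x)$ and slack $s_t(x)=\min_{j\ge1}\mu_{t,j}(x)$. The policy is *safe* if
$$s_t(x)\ge0. \tag{1}$$
Let $\mathrm{OPT}_t$ be the largest reward of a safe policy. The regret and the violation are
$$R_T=\sum_{t=1}^T(\mathrm{OPT}_t-r_t(x_t))^+,\qquad V_T=\sum_{t=1}^T(-s_t(x_t))^+.$$
Thus $V_T$ bounds the safety deficit on every time interval at once.

Round $t$ is a *changepoint* if $\mu_t\ne\mu_{t-1}$. For $1\le G\le T$ and $\rho\in[0,1]$, let $\mathcal I(G,\rho)$ be the instances with at most $G$ changepoints in which every round has a policy of slack at least $\rho$. We call $\rho$ the *margin*. The *risk curve* of an algorithm is
$$\mathcal R(G)=\sup_{\mathcal I(G,\rho)}\mathbb E[R_T+V_T].$$

Mukherjee (2022) asked how safety interacts with changepoints. For a constraint relative to a baseline's reward, and for well separated changes, that paper concludes that the combined problem is no harder than its parts. A baseline constraint limits exploration, but it never excludes the best arm. Constraint (1) can exclude it, and then the answer is different.

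There are three difficulties. **1)** A small change in a slack can cause a large change in $\mathrm{OPT}_t$. **2)** Retesting a rejected policy causes violation. **3)** The right amount of retesting depends on $G$, and changes can matter even when they are too short to detect. Our contributions are as follows.

1) We find the minimax risk for all $K,G,T,\rho$, up to logarithmic factors (Corollary 1). It is
$$M_K(G)=\min\Big\{T,\ \sqrt{KGT/\rho},\ (KG)^{1/3}T^{2/3}\Big\}.$$
We also find the best regret for every violation budget between $\sqrt{KGT}$ and $M_K(G)$ (Theorems 1 and 2).

2) For fixed $K$ and $m$, we find the optimal risk curves when $G$ is unknown (Theorems 3 and 4). They form the one-parameter family
$$\Phi_v(G)=\min\left\{T,\ vT+M_1(G)+\frac{\min\{G/v,\ (GT/v)^{1/3}\}+G}{\max\{\rho,v\}}\right\}. \tag{2}$$
Up to logarithmic factors, each $\Phi_v$ is achievable, and every algorithm's curve lies above one of them.

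3) To attain (2), we give a detector that estimates how many changes have occurred without locating any of them.

## 2 Related Works

Two lines of work meet here. The first is piecewise i.i.d. bandits without constraints. Passive methods discount old data (Garivier and Moulines, 2011), and active methods restart after a test (Besson et al., 2022). Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) obtain $\tilde O(\sqrt{KGT})$ regret without knowing $G$. We borrow their device of retesting at random times on many scales. Adaptation to the number of switches is also possible against an oblivious adversary (Zhang, 2026), though not against an adaptive one (Marinov and Zimmert, 2021). Our obstacles to adaptation arise with oblivious stochastic instances. Hadiji (2019) describes a frontier of the same kind for unknown smoothness. Zhang et al. (2026) show that a little non-stationarity destroys constant satisficing regret.

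The second line is safe learning. Wu et al. (2016) introduced cumulative baseline constraints, and Mukherjee (2022) added changepoints. We study a different constraint, so our lower bounds do not apply to their setting. For unknown stationary constraints, optimism gives $R_T,V_T=\tilde O(\sqrt T)$ with no margin (Efroni et al., 2020; Chen et al., 2022; Gangrade et al., 2024). Müller et al. (2024) explain why cancellations should be forbidden. Aggarwal (2026) shows that, with noisy constraints, a violation of $O(\sqrt T)$ with no logarithmic factor can force linear regret. Our separations are polynomial.

The closest works let the constraints change, but allow cancellations. Ding and Lavaei (2023) need a known variation budget, together with either a known margin or known local budgets. Wei et al. (2023) remove the known budget under a positive margin, with regret bounds of order $T^{3/4}$ or larger. See also Liu et al. (2022) and Si Salem (2026). Stradi et al. (2026) forbid cancellations, but their bounds grow with a corruption level that one lasting change can make linear in $T$. We know of no earlier minimax rate for $R_T+V_T$ under changing constraints.

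Several of our tools are standard. The exploration design is that of Dudík et al. (2011) and Agarwal et al. (2014). Quadratic tests and mixture lower bounds come from nonparametric testing (Spokoiny, 1996; Ingster and Suslina, 2003). Variance estimation by differences is classical (Rice, 1984).

**Notations.** We assume $K,T\ge2$ and $m\ge1$. A *model* is a linear map from $\mathcal P$ to $[0,1]\times[-1,1]^m$. For a linear map $f$ and $X\subseteq\mathcal P$, let $\|f\|_X=\sup_{x\in X}\|f(x)\|_\infty$. Put $L=\lceil10\log_2(2K(m+1)T)\rceil$. The notation $\tilde O$ hides powers of $L$, while $\lesssim$ and $c$ involve only absolute constants. Let $N$ be the power of two in $[2^{15}KL,2^{16}KL)$, and put $n_\eta=N/\eta^2$. An interval *contains* the changepoint $t$ if it contains $t-1$ and $t$. We set $\mu_t=\mu_T$ for $t>T$.

## 3 Changepoint Detection at a Fixed Tolerance

Fix a tolerance $v\in[1/T,1]$, rounded up to a power of two. It is the order of violation per round that we accept. For a reward threshold $\theta\in[0,1]$, define the score
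$$u_\theta(y)=\min\{y_0-\theta,\ y_1+2v,\ \dots,\ y_m+2v\}.$$
The score is concave and $1$-Lipschitz in the sup norm, and it is nonincreasing in $\theta$.

### 3.1 Safe Multiscale Restart Algorithm

Safe Multiscale Restart (SMR) runs in *epochs*, separated by restarts. An epoch consists of *phases* with accuracies $\varepsilon=1,\frac12,\dots,v$. The phase with $\varepsilon=v$ continues until a restart.

A phase holds an estimated model $\hat\mu$ and a threshold $\theta$. Its *levels* are $\eta\in\{\varepsilon,2\varepsilon,\dots,1\}$, and they define the nested convex sets
$$X_\eta=\{x\in\mathcal P:\ u_\theta(\hat\mu(x))\ge-\eta\},\qquad X_1=\mathcal P.$$
The *level of a policy* is the least $\eta$ for which it lies in $X_\eta$. The *design* $w_\eta$ maximizes $\sum_a\log w(a)$ over $w\in X_\eta$, where the sum is over arms used by some policy in $X_\eta$.

A phase is divided into *frames* of $J=1+\log_2(1/v)$ rounds. Each frame gives one round to each *lane* $\eta\in\{v,2v,\dots,1\}$. Each lane $\eta\ge\varepsilon$ groups the frames into consecutive *windows* of $n_\eta$ frames.

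> **Algorithm 1: SMR$(v)$**
>
> 1. Play the uniform policy for $N$ rounds. Let $\hat\mu$ be the estimate (3), with each entry clipped to its range.
> 2. Set $\theta=0$ and $\varepsilon=1$.
> 3. Start a phase. Raise $\theta$ to $\max\{\hat\mu_0(x)-\varepsilon:\min_{j\ge1}\hat\mu_j(x)+2v\ge\varepsilon\}$, if this exists and exceeds $\theta$. If $X_\varepsilon$ is now empty, restart from line 1.
> 4. In each lane $\eta\ge\varepsilon$, the first window is *active*. Each later window is active independently with probability $\varepsilon/\eta$.
> 5. Lane $\eta$ plays $w_\eta$ in its active windows. All other rounds play $w_\varepsilon$.
> 6. At the end of each active window, restart if test (4) fires.
> 7. If $\varepsilon>v$, end the phase after $n_\varepsilon$ frames. Let $\tilde\mu_\eta$ be the estimate from the first window of lane $\eta$. Replace $\hat\mu$ by any model within $\eta/64$ of $\tilde\mu_\eta$ on $X_\eta$ for all levels $\eta$, or restart if there is none. Halve $\varepsilon$ and go to line 3.

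### 3.2 Changepoint Detection

After playing $w$ in $n$ rounds, we estimate the mean of each arm with $w(a)>0$ by
$$\tilde\mu(a)=\frac1{n\,w(a)}\sum_t\mathbf 1\{I_t=a\}\,Y_t, \tag{3}$$
and extend linearly. An active window of lane $\eta$ reports a change if
$$\|\tilde\mu-\hat\mu\|_{X_\eta}>\eta/4. \tag{4}$$
Policies that look worse are thus tested less often and less precisely. Each lane costs about $\varepsilon$ per round in expectation.

### 3.3 Regret Analysis for SMR

**Theorem 1.** Let $U=\min\{KG/v,\sqrt{KGT}\}$. On every instance in $\mathcal I(G,\rho)$, SMR$(v)$ satisfies
$$\mathbb E[V_T]=\tilde O(vT+U),\qquad \mathbb E[R_T]=\tilde O\Big(vT+\frac{U}{\max\{\rho,v\}}\Big).$$
The algorithm uses neither $G$ nor $\rho$.

The term $vT$ pays for monitoring. The term $U$ measures undetected changes and relearning. Only $U$ is amplified by a small margin. With $v=1/T$ we get violation $\tilde O(\sqrt{KGT})$ and regret $\tilde O(\sqrt{KGT}/\rho)$ with no tuning. A larger $v$ trades violation for regret, and the next theorem shows that this trade is optimal.

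**Theorem 2 (Lower bound).** Let $K\ge3$ and $\sqrt{KGT}\le W\le T/2000$. Suppose an algorithm has $\mathbb E[V_T]\le W$ throughout $\mathcal I(G,\rho)$. Then on some instance in this class,
$$\mathbb E[R_T]\ge\frac{c\,KGT}{W\max\{\rho,W/T\}}.$$

For $W\le M_K(G)$, Theorem 1 with $v=W/T$ matches this bound up to logarithmic factors.

**Corollary 1 (Minimax risk).** For $K\ge3$, the infimum of $\mathcal R(G)$ over all algorithms is $\tilde\Theta(M_K(G))$.

## 4 Changepoint Counting

The best tolerance grows with $G$. When $G$ is unknown, we raise the tolerance as evidence of changes accumulates. Counting restarts is not enough, since many short changes can cause a large regret without ever triggering (4). Together, however, they make local averages fluctuate more than noise would.

Given $\ell$ observations $y_1,\dots,y_\ell\in[-1,1]$, with $\ell$ even, define
$$A=\sum_{i\le\ell/2}y_i-\sum_{i>\ell/2}y_i,\qquad B=\sum_{i\le\ell/2}(y_{2i-1}-y_{2i})^2,\qquad Z=\min\{A^2/\ell,\,18L\}-B/\ell. \tag{5}$$
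The term $B$ removes the unknown noise variance, so $\mathbb EZ\le0$ when the mean is constant. The truncation limits the effect of any one change. A large sum of such statistics therefore proves that there were many changes.

Safe Counting Restart (SCR) adds *counting lanes* $(\eta,\ell,i)$ to SMR, for $\ell\in\{2,4,\dots,n_\eta\}$ and $i\le K$. A frame now has $J=O(KL^2)$ rounds. We call the original lanes *test lanes*. In each phase, let $b_{\eta,1},\dots,b_{\eta,K}$ be a barycentric spanner of $X_\eta$ (see Appendix A.1).

> **Algorithm 2: SCR$(v,\rho)$.** Run the following *stage* for $\sigma=1,2,4,\dots$
>
> 1. Let $v_\sigma$ be $\max\{v,M_1(\sigma)/T\}$, rounded up to a power of two. Start SMR$(v_\sigma)$ afresh, with the counting lanes added.
> 2. In each phase with $\varepsilon\le\eta$, lane $(\eta,\ell,i)$ groups the frames into windows of $\ell$ frames. Each window is active independently with probability $q=v_\sigma/\eta$. The lane plays $b_{\eta,i}$ in active windows and $w_\varepsilon$ at all other times.
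> 3. Keep one counter for each counting lane and each coordinate of $Y$. After each completed active window, add that coordinate's statistic $Z$. Counters survive restarts and are reset only by a new stage.
> 4. End the stage when SMR has restarted more than $\sigma$ times, or when a counter exceeds $18L\sigma+D$, where $D=20L^2(1+\sqrt{qT/\ell})$.

### 4.1 Regret Analysis for SCR

In this section and in Appendix A.3, $\tilde O$ also hides factors polynomial in $K$ and $m$.

**Theorem 3.** For every $v\in[1/T,1]$ and $\rho\in[0,1]$, SCR$(v,\rho)$ has $\mathcal R(G)=\tilde O(\Phi_v(G))$ for all $1\le G\le T$ simultaneously.

**Theorem 4 (Lower bound).** Let $K\ge3$ and $\rho\in[0,1]$. Given any algorithm, put $v=\min\{1,\mathcal R(1)/T\}$. Then $\mathcal R(G)\ge c\,\Phi_v(G)/L$ for all $1\le G\le T$.

Each term in the numerator of (2) comes from a way of hiding changes. The term $G/v$ comes from changes that are too short to detect individually. The term $(GT/v)^{1/3}$ comes from changes whose combined effect stays below the noise of the counters. The term $G$ comes from one-round changes that leave the law of the observations exactly stationary.

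**Corollary 2 (Price of adaptation).** Let $\rho=0$, and fix $K\ge3$ and $m$. The minimax risk is then $\tilde\Theta(G^{1/3}T^{2/3})$.

(a) The smallest achievable value of $\max_G\mathcal R(G)/(G^{1/3}T^{2/3})$ is $\tilde\Theta(T^{1/12})$.

(b) Let $0\le a<b<1$. One algorithm can have $\mathcal R(G)=\tilde O(G^{1/3}T^{2/3})$ for all $G\in[T^a,T^b]$ if and only if $a\ge1/4$ and $b\le(1+a)/2$.

(c) Every algorithm with $\mathcal R(1)=o(T)$ has $\mathcal R(G)=\Omega(T)$ for some $G=o(T)$.

**Remark (Safety of each pull).** Chen et al. (2022) charge every pull of an unsafe arm and compare with the best safe arm. That model has the rates of the case $\rho=0$, even if some arm has a large slack. For the upper bounds, replace $\mathcal P$ by its vertices, and implement $w_\eta$ by pulling a uniformly random arm of $X_\eta$. Our proofs use convexity only for the design and for $\rho>0$. For the lower bounds, use the instances with $\rho=0$. Raising the baseline arm's slack in them changes neither loss.

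## 5 Conclusion and Future Works

Unknown safety constraints make changepoints polynomially more expensive, and they rule out full adaptation to their number. We have determined both costs up to logarithmic factors.

Some questions remain. The dependence on $K$ is tight in Corollary 1, but we have not determined it for the frontier (2). SCR takes $\rho$ as an input, so joint adaptation to $G$ and $\rho$ is open. Our lower bounds apply to constrained MDPs, which contain bandits, but we give no matching algorithms for them. We have not optimized constants or run experiments.

## A Appendix

### A.1 Probability Tools and Previous Results

**Concentration.** A sum of $n$ independent variables in $[-1,1]$ is within $\sqrt{2nL}$ of its mean with probability at least $1-2e^{-L}$ (Hoeffding). If independent variables are each within $b$ of their means and have total variance at most $\varsigma^2$, the same holds with deviation $\sqrt{2\varsigma^2L}+bL$ (Bernstein).

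**Change of measure.** The KL divergence from a $\pm1$ variable with mean $a$ to one with mean $a'$ is at most $(a-a')^2/(1-a'^2)$. By Pinsker's inequality, divergence at most $1/8$ implies total variation at most $1/4$.

**Spanners** (Awerbuch and Kleinberg, 2008). Every nonempty compact $X\subset\mathbb R^K$ contains points $b_1,\dots,b_K$, possibly repeated, such that each $x\in X$ equals $\sum_i\lambda_ib_i$ with all $|\lambda_i|\le1$.

**Unconstrained lower bound** (Auer et al., 2002). There is a prior on stationary Bernoulli bandits under which every algorithm has regret at least $c\min\{n,\sqrt{Kn}\}$ in $n$ rounds. Drawing from it independently on $G$ periods, with all slacks equal to $1$, gives $\mathcal R(G)\gtrsim\min\{T,\sqrt{KGT}\}$.

### A.2 Proof of Theorem 1

The support lemmas are in A.5. Write $\bar\rho=\max\{\rho,v\}$. For a round $t$ in a phase of accuracy $\varepsilon$, define:

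- $\eta_t=\eta$ if the round belongs to an active window of its own lane, at level $\eta$, and $\eta_t=\varepsilon$ otherwise. Thus $x_t\in X_{\eta_t}$.
- $d_t$ as the largest level $\eta$ with $\|\mu_t-\hat\mu\|_{X_\eta}>\eta/2$, or $0$ if there is none.
- $e_t=d_t+\varepsilon\mathbf 1\{\varepsilon>v\}$.

In the rounds of line 1, put $\eta_t=e_t=1$.

**Step 1 (Regret decomposition).** Lemma 3 gives
$$V_T\lesssim vT+\sum_t\eta_t+\sum_te_t,\qquad R_T\lesssim vT+\sum_t\eta_t+\frac1{\bar\rho}\sum_te_t. \tag{6}$$

**Step 2 (Cost of one phase).** Condition on the history at the start of a phase with accuracy $\varepsilon$. If $\varepsilon>v$, the phase has at most $Jn_\varepsilon$ rounds, so $\sum_t\varepsilon\le JN/\varepsilon$.

The first windows contribute at most $\sum_\eta\eta n_\eta\le2N/\varepsilon$ to $\sum_t\eta_t$. Each later window of lane $\eta$ that is begun adds at most $\varepsilon n_\eta$ in expectation by being active, and it follows a completed window of the same length. Hence, within the phase,
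$$\mathbb E\sum_t\eta_t\le2\,\mathbb E\sum_t\varepsilon+2N/\varepsilon. \tag{7}$$

Call a window of lane $\eta$ *loud* if $\|\bar\mu-\hat\mu\|_{X_\eta}>\eta/3$, where $\bar\mu$ averages $\mu_t$ over the lane's scheduled rounds in the window. Loudness is determined at the start of the phase. By Lemma 1, once a loud window begins, the phase ends during it with conditional probability at least $\varepsilon/(2\eta)$. These events are disjoint within a lane. So the expected number of loud windows begun in lane $\eta$ is at most $2\eta/\varepsilon$, and
$$\eta\cdot\mathbb E[\text{number of rounds in the frames of these windows}]\le\eta\cdot Jn_\eta\cdot\frac{2\eta}\varepsilon=\frac{2JN}\varepsilon. \tag{8}$$

**Step 3 (Windows containing a changepoint).** Let $\psi(\ell)=\min\{K/v,\sqrt{K\ell}\}$. If $d_t=\eta>0$, then the window of lane $\eta$ that covers $t$ is loud or contains a changepoint. In the second case, $t$ is within $Jn_\eta$ rounds of an end of its stationary segment. For a segment of length $\ell$, such rounds contribute to $\sum_td_t$ at most
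$$\sum_\eta\eta\min\{\ell,2Jn_\eta\}\le\sum_\eta2J\min\{N/\eta,\sqrt{N\ell}\}=\tilde O(\psi(\ell)).$$

**Step 4 (Combining everything).** Consider an epoch of length $\ell$. Line 1 costs at most $\min\{N,\ell\}=\tilde O(\psi(\ell))$. The epoch has at most $L$ phases. A phase with accuracy $\varepsilon$ is preceded by at least $K/\varepsilon^2$ rounds of the epoch, so $K/\varepsilon\le\psi(\ell)$. The costs of order $N/\varepsilon$ in Step 2 therefore total $\tilde O(\psi(\ell))$ per epoch.

There are at most $G+1$ segments. By Lemma 2, there are at most $G+1$ epochs on the event $\mathcal E$. The complement of $\mathcal E$ contributes $O(1)$ to the expectation. By Cauchy–Schwarz, $\sum\psi(\ell)\le2U$ over any partition of the horizon into at most $G+1$ intervals. Thus $\mathbb E\sum_te_t=\tilde O(U)$ and $\mathbb E\sum_t\eta_t=\tilde O(vT+U)$. Substituting in (6) proves the theorem. ∎

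### A.3 Proof of Theorem 3

Fix a stage with guess $\sigma\le2G$, and condition on its start. In Steps 1–4, write $v$ for $v_\sigma$.

**Step 1 (Concentration of the counters).** SMR never reads the observations of the counting lanes. Imagine it running to the horizon, and condition on its whole trajectory. This fixes the sequence of complete windows of each counting lane, together with their policies. The increments $Z\mathbf 1\{\text{active}\}$ of a counter are then independent. They lie in $[-2,18L]$ and have variance at most $q(18L)^2$.

By Bernstein's inequality and a union bound, with probability at least $1-T^{-5}$, every prefix sum of every counter is within $D$ of its expectation. Assume this event.

By Lemma 4, only windows containing a changepoint have positive expected increments. So every counter stays at or below $18LG+D$. Together with Lemma 2, this shows that a stage with $\sigma\ge G$ never ends. The failure events contribute $\tilde O(1)$ to the risk, so it suffices to bound the stages with $\sigma\le2G$.

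**Step 2 (Haar decomposition).** Fix a level $\eta$ and a completed window $W_0$ of its test lane. Let $f_k$ be the model in the first round of frame $k$. For a dyadic subwindow $W$ of $\ell\ge2$ frames, put
$$h_W=\frac1\ell\Big(\sum_{k\in\text{first half of }W}f_k-\sum_{k\in\text{second half of }W}f_k\Big).$$
These subwindows are exactly the windows of the counting lanes at level $\eta$. If $\bar f$ is the average of $f_k$ over $W_0$, then
$$f_k=\bar f+\sum_{W\ni k}\pm h_W,$$
and the sum has $\log_2n_\eta\le L$ terms.

Put $\tau=\eta/(24KL)$. Call a window of $\ell$ frames *crowded* if it contains more than $\tau\ell/2$ changepoints. A lane's model differs from $f_k$ only in frames containing a changepoint. So in an uncrowded window, computing $\bar f$ or $h_W$ from a lane's own rounds changes it by at most $\tau$.

Suppose $d_t=\eta$, where $t$ lies in frame $k$ of $W_0$. Suppose also that frame $k$ contains no changepoint and lies in no crowded window. Then $\|f_k-\hat\mu\|_{X_\eta}>\eta/2$, so one of two cases holds.

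- $\|\bar f-\hat\mu\|_{X_\eta}>5\eta/12$. Then $W_0$ is loud.
- Some $W\ni k$ has $\|h_W\|_{X_\eta}>\eta/(12L)$. By the spanner property, some coordinate of some $h_W(b_{\eta,i})$ exceeds $2\tau$ in absolute value. For the corresponding counter, $|\mathbb EA|/\ell>\tau$ when $W$ is active. We call such a window *visible* to that counter.

**Step 3 (All costs except visible windows).** The stage has at most $L(\sigma+1)$ phases. Per phase, each of the following contributes $\tilde O(1/v)$ to $\mathbb E\sum_te_t$:

- line 1 and the term $\varepsilon\mathbf 1\{\varepsilon>v\}$;
- loud windows, by (8);
- the last, incomplete window of each test lane, which costs at most $\eta Jn_\eta$.

Frames containing a changepoint contribute at most $JG$. At each level and scale, crowded windows cover at most $2G/\tau$ frames, so they contribute $\eta J\cdot2G/\tau=\tilde O(G)$. The total is $\tilde O(\sigma/v+G)$.

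**Step 4 (Visible windows).** Fix a counter of lane $(\eta,\ell,i)$. Let $H$ be the number of windows visible to it that are completed during the stage. They contribute at most $JH\ell\eta$ to $\sum_td_t$.

We have $\ell\tau^2\le N/(24KL)^2<2$, so $\min\{\ell\tau^2,1\}\ge\ell\tau^2/2$. The counter is at most $18L(\sigma+1)+D$ when the stage ends. Step 1 and Lemma 4 therefore give
$$q\Big(\frac{H\ell\tau^2}2-\frac{4G}\ell\Big)-1\le18L(\sigma+1)+2D.$$
Put $y=\ell\eta$ and substitute $q=v/\eta$. This yields
$$Hy=\tilde O\Big(\frac\sigma v+\sqrt{\frac T{vy}}+\frac Gy\Big).$$
A visible window contains a changepoint, so also $Hy\le Gy\le GN/v$. Finally,
$$\min\{Gy,\sqrt{T/(vy)}\}\le(GT/v)^{1/3},\qquad\min\{Gy,G/y\}\le G.$$
Summing over counters and adding Step 3, the stage satisfies
$$\mathbb E\sum_te_t=\tilde O\big(\sigma/v+\min\{G/v,(GT/v)^{1/3}\}+G\big). \tag{9}$$

**Step 5 (Combining everything).** Each window begun by a counting lane adds at most $v_\sigma\ell$ to $\mathbb E\sum_t\eta_t$ by being active. With (7), this gives $\mathbb E\sum_t\eta_t=\tilde O(v_\sigma T+\sigma/v_\sigma)$.

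The choice of $v_\sigma$ ensures $v_\sigma^2\max\{\rho,v_\sigma\}\ge\sigma/(2T)$. Hence
$$\frac{\sigma}{v_\sigma\max\{\rho,v_\sigma\}}\le2v_\sigma T\lesssim vT+M_1(G).$$
The other terms of (9), divided by $\max\{\rho,v_\sigma\}$, can only grow when $v_\sigma$ is replaced by $v$. Apply (6), sum over the $O(\log T)$ stages, and use $R_T+V_T\le2T$. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** The upper bound is trivial if $M_K(G)=T$. Otherwise take $v=M_K(G)/T$ in Theorem 1. This choice solves $KG/(v\max\{\rho,v\})=vT$.

For the lower bound, let $W=\min\{M_K(G),T/2000\}$, so that $W^2\max\{\rho,W/T\}\le KGT$. If $W\ge\sqrt{KGT}$, Theorem 2 shows that some instance has violation above $W$ or regret at least $cW$. Otherwise use the unconstrained bound in A.1. ∎

**Corollary 2.** For $\rho=0$,
$$\Phi_v(G)=\min\big\{T,\ vT+G^{1/3}T^{2/3}+\min\{G/v^2,(GT/v^4)^{1/3}\}+G/v\big\}.$$

(a) Take $v=T^{-1/4}$. Since $\min\{T,GT^{1/4}\}\le T^{1/12}G^{1/3}T^{2/3}$, the ratio is $\tilde O(T^{1/12})$. Conversely, let $v$ be as in Theorem 4. If $v\ge T^{-1/4}$, use $G=1$. Otherwise use $G=\lceil T^{3/4}\rceil$, where $\Phi_v(G)=T$.

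(b) Let $v_a=T^{(a-1)/3}$. Then $v_aT\le G^{1/3}T^{2/3}$ for $G\ge T^a$. Next, $(GT/v_a^4)^{1/3}\le G^{1/3}T^{2/3}$ exactly when $a\ge1/4$. Also $G/v_a\le G^{1/3}T^{2/3}$ exactly when $G\le T^{(1+a)/2}$. Theorem 3 now gives sufficiency.

Conversely, optimality at $\lceil T^a\rceil$ forces $v=\tilde O(v_a)$ in Theorem 4. At $G=\lfloor T^b\rfloor$, both $T$ and $G/v_a^2$ exceed $G^{1/3}T^{2/3}$ by a power of $T$. So does $\Phi_v(G)$ if either condition fails.

(c) Apply (12) below with $G=\max\{4,\lceil\mathcal R(1)\rceil\}$. ∎

### A.5 Support Lemmas

**Lemma 1 (Estimation).** Play $w_\eta$ in $n_\eta$ predetermined rounds, and let $\bar\mu$ be the average model over these rounds. Then $\|\tilde\mu-\bar\mu\|_{X_\eta}\le\eta/64$ with probability at least $1-2K(m+1)e^{-L}$.

*Proof.* Write $w=w_\eta$ and $n=n_\eta$. First-order optimality of $w$ gives $\sum_ax(a)/w(a)\le K$ for all $x\in X_\eta$. By Bernstein's inequality, with the stated probability every arm with $w(a)>0$ satisfies
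$$\|\tilde\mu(a)-\bar\mu(a)\|_\infty\le\sqrt{\frac{2L}{nw(a)}}+\frac{2L}{nw(a)}.$$
Average with the weights $x(a)$ and use Jensen's inequality. The error is at most $\sqrt{2KL/n}+2KL/n\le\eta/64$. ∎

Let $\mathcal E$ be the event that this bound holds for every completed active window of a test lane, and for every completed execution of line 1 (with $\eta=1$). There are at most $T$ of these, so $\mathbb P(\mathcal E^c)\le(KT)^{-9}$.

**Lemma 2 (No false restart).** On $\mathcal E$, every epoch that ends in a restart contains a changepoint.

*Proof.* Suppose the model equals $\mu$ throughout the epoch. We show that after line 3 of each phase:

- (I) $\|\hat\mu-\mu\|_{X_\eta}\le\eta/8$ at all levels;
- (II) some policy has $u_\theta(\mu(x))\ge0$.

In the first phase, (I) follows from $\mathcal E$. Assume (I) in one phase, and mark the next phase with primes. The model $\mu$ is an admissible choice in line 7. So that line does not restart, and $\|\hat\mu'-\mu\|_{X_\eta}\le\eta/32$.

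Take $x\in X'_{\eta'}$, with old level $\eta$. If $\eta=\varepsilon$, then $\eta\le2\eta'$. Otherwise $u_\theta(\hat\mu(x))<-\eta/2$, and since $\theta'\ge\theta$,
$$-\eta'\le u_{\theta'}(\hat\mu'(x))<-\eta/2+\eta/8+\eta/32<-\eta/4.$$
In both cases $\eta/32\le\eta'/8$, which proves (I).

Claim (II) holds for $\theta=0$, because a safe policy exists. If line 3 raises $\theta$, the maximizer has $u_\theta(\hat\mu(x))=\varepsilon$. It lies in $X_\varepsilon$, so (I) gives (II).

If the policy in (II) has level $\eta$, its estimated score is at least $-\eta/8$. This forces $\eta=\varepsilon$, so $X_\varepsilon$ is nonempty. Finally, test (4) cannot fire, since $\eta/64+\eta/8<\eta/4$. ∎

**Lemma 3 (Loss in one round).** In every round, whether or not a change has occurred,
$$(-s_t(x_t))^+\le2v+\tfrac32\eta_t+e_t,\qquad(\mathrm{OPT}_t-r_t(x_t))^+\le\tfrac32v+\tfrac32\eta_t+6e_t/\bar\rho.$$

*Proof.* Both losses are at most $1$, so assume $e_t<1$. A policy $x$ of level $\eta$ lies in $X_{\max\{\eta,2d_t\}}$, and this level exceeds $d_t$. Hence
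$$\|\mu_t(x)-\hat\mu(x)\|_\infty\le\eta/2+d_t.$$
In particular $u_\theta(\mu_t(x_t))\ge-\frac32\eta_t-d_t$. This bounds the violation, and it gives $\theta-r_t(x_t)\le\frac32\eta_t+d_t$.

Line 3 ensures $u_\theta(\hat\mu(x))\le\varepsilon$ for all $x$. A policy of level $\eta>\varepsilon$ has estimated score below $-\eta/2$. Therefore
$$u^*:=\max_xu_\theta(\mu_t(x))\le\tfrac32\varepsilon+d_t.$$

It remains to bound $g=\mathrm{OPT}_t-\theta$ when $g>0$. The optimal safe policy shows that $u^*\ge\min\{g,2v\}$. If $e_t=0$, then $u^*\le\frac32v$, so $g\le\frac32v$.

If $e_t>0$, then $u^*\le\frac52e_t$. Mix the optimal policy with a policy of slack at least $\rho$, giving the latter weight $g/2$. The mixture has score at least $\rho g/2$. Together with $\min\{g,2v\}\ge vg$, this gives $u^*\ge\bar\rho g/2$. Hence $g\le5e_t/\bar\rho$. ∎

**Lemma 4 (Quadratic statistic).** Let $y_1,\dots,y_\ell\in[-1,1]$ be independent, with a mean that changes at most $\kappa$ times. Put $h=\mathbb EA/\ell$. Then $Z\in[-2,18L]$, and $\mathbb EZ\le0$ if $\kappa=0$. In general,
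$$\mathbb EZ\ge\min\{\ell h^2,1\}-4\kappa/\ell-2\ell e^{-L}.$$

*Proof.* The range follows from $0\le B\le2\ell$. Let $\varsigma^2=\sum_i\mathrm{Var}(y_i)$. Then $\mathbb EA^2=\ell^2h^2+\varsigma^2$ and $\varsigma^2\le\mathbb EB\le\varsigma^2+4\kappa$. This proves the claim for $\kappa=0$.

With probability at least $1-2e^{-L}$, we have $|A-\ell h|\le\sqrt{2\ell L}$. If $|\ell h|\le2\sqrt{2\ell L}$, the truncation is inactive on this event. It then lowers the expectation by at most $2\ell e^{-L}$, and the bound follows. Otherwise $A^2/\ell\ge2L$ on this event, and $\mathbb EZ\ge2L(1-2e^{-L})-2\ge1$. ∎

### A.6 Lower Bounds

For $\gamma\in(0,1/4]$, put $\Delta=\min\{1/2,\gamma/(4\rho)\}$, with $\Delta=1/2$ if $\rho=0$. Note that $\Delta\ge\gamma/(4\max\{\gamma,\rho\})$. The *null model* has three kinds of arms.

| Arm | Reward | First slack |
|---|---|---|
| baseline | $0$ | $\rho$ |
| standard | $1/2$ | $0$ |
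| risky | $1/2+\Delta$ | $\pm1$, with mean $-\gamma$ |

Any further slacks equal $1$. Only the slack of a risky arm will ever change, so the margin is always at least $\rho$.

Let $z_t$ be the weight of $x_t$ on risky arms. In a null round, direct calculation gives $-s_t(x_t)+2\rho(\frac12-r_t(x_t))=z_t(\gamma-2\rho\Delta)$. Since $\mathrm{OPT}_t\ge1/2$,
$$\gamma z_t/2\le(-s_t(x_t))^++2\rho\,(\mathrm{OPT}_t-r_t(x_t))^+. \tag{10}$$
Call a round *open* if some risky arm has mean slack $0$. In an open round,
$$\mathrm{OPT}_t-r_t(x_t)\ge\Delta(1-z_t). \tag{11}$$

#### Proof of Theorem 2

**Step 1 (Setup).** We may assume $\rho\,\mathbb E[R_T]\le KGT/W\le W$ on the whole class, since otherwise we are done. Thus $\mathbb E[V_T+2\rho R_T]\le3W$.

Use $k=K-2$ risky arms and $\gamma=384W/T$. Take $P=\max\{1,\lfloor G/2\rfloor\}$ periods of $n=\lfloor T/P\rfloor$ rounds. Put
$$X=\frac T{16P}\le\frac n8,\qquad Q=\Big\lceil\frac{8\gamma^2X}k\Big\rceil,\qquad\ell=\lfloor n/Q\rfloor.$$
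The assumptions on $W$ give $Q\le\gamma^2T/(kP)\le n$. Hence $\ell\ge n/(2Q)$ and $X/Q\le\ell/4$.

**Step 2 (Planting a change).** We build the instance one period at a time, planting changes where the learner rarely looks, as in Garivier and Moulines (2011). Given the earlier periods, suppose the current period is null. If $\mathbb E\sum_tz_t>X$ over this period, leave it null.

Otherwise, one of its first $Q$ windows of length $\ell$ has $\mathbb E\sum_tz_t\le X/Q$. In that window some risky arm has at most $X/(Qk)$ expected pulls. Set this arm's mean slack to $0$ during the window. If $G=1$, keep it at $0$ until round $T$. The final instance has at most $G$ changepoints.

Up to the end of the window, the divergence from the unmodified law to the modified one is at most $\gamma^2X/(Qk)\le1/8$. So after the modification, $\mathbb E\sum_tz_t\le\ell/4+\ell/4$ in the window. By (11), its expected regret is at least $\Delta\ell/2$. Later modifications do not affect this expectation.

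**Step 3 (Combining).** By (10), each period left null contributes more than $\gamma X/2=12W/P$ to $\mathbb E[V_T+2\rho R_T]$. So at least $3P/4$ periods are modified, and
$$\mathbb E[R_T]\gtrsim P\Delta\ell\gtrsim\frac{\Delta kP}{\gamma^2}\gtrsim\frac{KG}{\gamma\max\{\gamma,\rho\}}.$$
Substituting $\gamma=384W/T$ proves the theorem. ∎

#### Proof of Theorem 4

**Step 1 (Reductions).** Write $\bar\rho=\max\{\rho,v\}$. Clearly $\mathcal R(G)\ge vT$. The proof of Corollary 1 gives $\mathcal R(G)\gtrsim M_1(G)$. In particular, $v^2\bar\rho\gtrsim1/T$ and $v\gtrsim T^{-1/2}$.

If $v>1/128$ or $G\le3$, these facts already imply the claim. So assume $v\le1/128$ and $G\ge4$. Use one risky arm, and let any remaining arms copy the standard arm. For $32v\le\gamma\le1/4$, (10) shows that under the stationary null law $P_0$,
$$\mathbb E_0\sum_tz_t\le4vT/\gamma\le T/8.$$

**Step 2 (Changes that leave no trace).** Let $\gamma=\max\{32v,G/(16T)\}$ and $\ell=\lfloor G/(16\gamma)\rfloor$, so that $1\le\ell\le T$. Some interval of length $\ell$ has $\mathbb E_0\sum_tz_t\le\ell/4$.

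In each round of this interval, independently, make the risky slack equal to $-1$ surely with probability $\gamma$, and a fair sign otherwise. Call rounds of the first kind *spikes*. All other rounds of the interval are open.

Averaged over these choices, the observations have exactly the law $P_0$, and $z_t$ is independent of the choice for round $t$. So the sum of $\Delta(1-z_t)$ over open rounds has expectation at least $\Delta(1-\gamma)\cdot3\ell/4\ge\Delta\ell/2$. This sum never exceeds $\Delta\ell$.

The number of changepoints is at most $2$ plus twice the number of spikes. The expected number of spikes is at most $G/16$. By Markov's inequality, there are more than $G$ changepoints with probability at most $1/4$. Hence some fixed instance in $\mathcal I(G,\rho)$ has expected regret at least $\Delta\ell/4$, and
$$\mathcal R(G)\gtrsim\frac G{\max\{\gamma,\rho\}}\gtrsim\min\{T,G/\bar\rho\}. \tag{12}$$

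**Step 3 (Changes hidden in the noise).** For a small absolute constant $c_1$, let
$$y=\frac{c_1}L\min\Big\{\frac1v,\ \Big(\frac T{G^2v}\Big)^{1/3}\Big\}.$$
It remains to prove $\mathcal R(G)\gtrsim\min\{T,Gy/\bar\rho\}$. If $y<1$, this follows from (12), so assume $y\ge1$. Put
$$\gamma=\max\{32v,Gy/T\},\qquad\ell=\lfloor y/\gamma\rfloor,\qquad f=\frac{G\ell}{96T}\le\frac1{96}.$$
Writing $y^2=y^{1/2}y^{3/2}$ and using the two bounds on $y$ gives $Gy^2/T\le c_1^2/(L^2v\sqrt T)$. Hence $\gamma y\lesssim c_1/L$. For small $c_1$, this gives $\gamma\le1/4$, $\ell\ge1$ and $\gamma^2\ell L\lesssim c_1$.

Take $\lfloor T/\ell\rfloor$ consecutive windows of length $\ell$. Independently in each window, shift the mean risky slack by $\xi=+\gamma$, $-\gamma$ or $0$, with probabilities $f$, $f$ and $1-2f$. Windows with $\xi=+\gamma$ are open.

**Step 4 (Bounding the divergence).** Let $P_b$ be the law of the history up to the end of window $b$, conditional on that window being open. In an earlier window, let $o_1,o_2,\dots$ be the risky slacks observed so far in that window. The likelihood ratios of $\xi=\pm\gamma$ against $\xi=0$, and the posterior mean of $\xi$, are
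$$\Lambda^\pm=\prod_i\Big(1\pm\frac{\gamma(o_i+\gamma)}{1-\gamma^2}\Big),\qquad\hat\xi=\frac{\gamma f(\Lambda^+-\Lambda^-)}{1-2f+f\Lambda^++f\Lambda^-}.$$

Under $P_0$, all partial sums $\sum_i(o_i+\gamma)$ in all windows are at most $\sqrt{2\ell L}$ in absolute value, except with probability $2Te^{-L}$. On this event,
$$|\log\Lambda^\pm|\lesssim\gamma\sqrt{\ell L}+\gamma^2\ell\lesssim\gamma\sqrt{\ell L}\lesssim1,$$
so $|\hat\xi|\lesssim f\gamma^2\sqrt{\ell L}$. We always have $|\hat\xi|\le\gamma$.

By the chain rule, each risky pull before window $b$ adds at most $2\hat\xi^2$ to the divergence. Each risky pull in window $b$ adds at most $\gamma^2$. Therefore
$$\mathrm{KL}(P_0\|P_b)\le O\Big(\frac{vT}\gamma f^2\gamma^4\ell L\Big)+\gamma^2\ell+T^2e^{-L}.$$
The first term is $O(G^2y^3vL/T)=O(c_1^3)$. So the divergence is at most $1/8$ for small $c_1$.

**Step 5 (Fixing an instance).** Let $\Sigma$ be the sum of $\Delta(1-z_t)$ over open rounds. The windows cover at least $T/2$ rounds, so Steps 1 and 4 give
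$$\mathbb E\Sigma\ge f\Delta\Big(\frac34\cdot\frac T2-\frac T8\Big)=\frac{f\Delta T}4.$$

Let $H$ be the number of shifted windows, and put $H_0=\lfloor G/2\rfloor$. Then $\Sigma\le\Delta\ell H$ and $\mathbb EH\le2fT/\ell\le H_0/16$. Since $H$ is binomial,
$$\mathbb E[H\mathbf 1\{H>H_0\}]\le\frac{\mathbb E[H(H-1)]}{H_0}\le\frac{(\mathbb EH)^2}{H_0}\le\frac{fT}{8\ell}.$$
So $\mathbb E[\Sigma\mathbf 1\{H\le H_0\}]\ge f\Delta T/8$. Instances with $H\le H_0$ have at most $G$ changepoints. By (11), one of them has expected regret at least
$$\frac{f\Delta T}8\gtrsim G\ell\Delta\gtrsim\frac{Gy}{\max\{\gamma,\rho\}}\gtrsim\min\{T,Gy/\bar\rho\}.$$
Together with Step 1 and (12), this covers every term of $\Phi_v(G)$, losing at most a factor $O(L)$. ∎
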